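# Spectral Gaps Set the Feed-Forward Threshold for Token Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak a feed-forward layer can be and still force the tokens of a transformer to consensus, whatever the attention weights are. Maranzatto, Akkoc and Ulukus showed that any amplitude above the operator norm of the value matrix $V$ suffices, and asked when less is enough. We replace the norm by a bound governed by gaps in the spectrum of $V$. We prove a matching lower bound for every symmetric or skew-symmetric $d\times d$ matrix of rank at most $d-2$. For a Gaussian value matrix, whose norm tends to $2$, amplitude $d^{-1/2+o(1)}$ suffices. With $H\ge2$ Gaussian heads the threshold is instead asymptotically between $H-\sqrt H$ and $H+\sqrt H$.

## 1 Introduction

The passage of a prompt through a transformer (Vaswani et al., 2017) can be modeled by particles interacting on a sphere, with depth as time (Sander et al., 2022; Geshkovski et al., 2025). A basic question is when the particles merge, since the tokens then become indistinguishable. We study how much a feed-forward layer must do to cause this.

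Fix $d\ge3$ and $V\in\mathbb R^{d\times d}$. Tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$ evolve by

$$\dot x_i=\mathsf P_{x_i}Vy_i+u(x_i,t),\qquad y_i=\sum_{j=1}^np_{ij}(t)x_j,\tag{1.1}$$

where $\mathsf P_x=I-xx^\top$. The *weights* $p_{ij}(t)\ge0$ are measurable and have row sums one. The softmax choice $p_{ij}\propto e^{\beta\langle x_i,Ax_j\rangle}$ is the model (FSA) of Maranzatto et al. (2026). Masks and positional terms are also covered. A *layer* is a bounded tangent field $u$, continuous in $x$ for each $t>0$ and measurable in $t$. Its *amplitude* is $\sup\|u\|$. A *ReLU layer* has the form

$$u(x,t)=\mathsf P_x\sum_{l=1}^{\ell}w_l(t)\operatorname{ReLU}\big(a_l(t)x+b_l(t)\big).$$

We write $\|V\|$ for the operator norm, $\rho(V)$ for the spectral radius and $s_{d-1}(V)$ for the second smallest singular value. Let $B_\epsilon(x_0)=\{x\in\mathbb S^{d-1}:\frac12\|x-x_0\|^2\le\epsilon\}$.

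The **consensus threshold** $\kappa(V)$ is the infimum of the $k$ with the following property. For every $\epsilon>0$ there are a layer of amplitude at most $k$, a time $t_0$ and a null set $N\subset\mathbb S^{d-1}$ such that, for all $n$ and all weights, every solution with no token starting in $N$ has diameter at most $\epsilon$ for $t\ge t_0$.

The closest work is Maranzatto et al. (2026). Their argument overpowers attention almost everywhere on the sphere, applies to all weights, and gives $\kappa(V)\le\|V\|$. For one orthogonal skew-symmetric matrix they show that weaker layers cannot make the tokens converge to a fixed target. They leave open when weak controls succeed. Other studies of the feed-forward term concern stationary states (Álvarez-López et al., 2026), invariant caps for one particle (Mudarisov et al., 2026), synchronization by noise (Agazzi et al., 2026), or controllability when attention is also a control (Adu and Gharesifard, 2024). Without a feed-forward term, Kuehn and Yoon (2026) relate alignment and polarization to the spectrum when $A=V=V^\top$. We know of no earlier bound on the required amplitude in terms of spectral gaps.

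To state ours, list the eigenvalues $\lambda_1,\lambda_2,\dots$ of $V$ in the closed upper half-plane, with multiplicity. Put

$$D_j(r)=\begin{cases}[\lambda_j-r,\lambda_j+r],&\lambda_j\in\mathbb R,\\ \{z:|z-\lambda_j|\le r,\ \operatorname{Im}z\ge0\},&\lambda_j\notin\mathbb R,\end{cases}\qquad U_r=\bigcup_jD_j(r).$$

Let $g(V)$ be the infimum of the $r\ge0$ such that

- **(G1)** the origin lies in $D_j(r)$ for at least two indices $j$;
- **(G2)** every connected component of $U_r$ meets the disc $\{|z|\le R_r\}$, where $R_r=\max\{R:[0,R]\subset U_r\}$.

Both conditions persist as $r$ grows. Both hold at $r=\rho(V)$, so $g(V)\le\rho(V)$.

A *gap* of a compact subset of $\mathbb R$ is a bounded component of its complement. Let $\Gamma(V)$ be the length of the longest gap, or zero if there is none, of

$$\operatorname{spec}(V)\cup[-\lambda_{\max},0]\quad(V\text{ symmetric}),\qquad\{|\lambda|:\lambda\in\operatorname{spec}(V)\}\quad(V\text{ skew-symmetric}).$$

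**Theorem 1.1.** *Let $V\in\mathbb R^{d\times d}$, $x_0\in\mathbb S^{d-1}$, $\epsilon>0$ and*

$$k>\max\{g(V),\ s_{d-1}(V),\ \|Vx_0\|\}.\tag{1.2}$$

*There are a ReLU layer of amplitude at most $k$, a hyperplane $N$ and a time $t_0$ such that, for all $n$ and all weights, every solution of (1.1) with no token starting in $N$ satisfies $x_i(t)\in B_\epsilon(x_0)$ for all $i$ and $t\ge t_0$. In particular,*

$$\kappa(V)\le\max\{g(V),s_{d-1}(V)\}.$$

*This bound is exact whenever $V$ is symmetric or skew-symmetric and has rank at most $d-2$. In that case*

$$\kappa(V)=g(V)=\tfrac12\Gamma(V).$$

No term in (1.2) exceeds $\|V\|$. The rank condition holds for the output-value matrix of a standard attention head, whose head dimension is a fraction of $d$. Under this condition alone, $s_{d-1}(V)=0$ and $R_r\ge r$, so $\kappa(V)\le\rho(V)/2$.

The threshold can be far smaller still. For $V=\operatorname{diag}(0,0,\frac1m,\frac2m,\dots,1)$ we get $\kappa(V)=\kappa(-V)=\frac1{2m}$. Signs matter: appending an eigenvalue $-1$ to $V$ changes nothing, while appending $+1$ to $-V$ raises the threshold to $\frac12$.

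Our second result concerns the Gaussian matrices used in the experiments of Maranzatto et al. For $H$ heads, replace $Vy_i$ in (1.1) by $\sum_hV^hy_i^h$, where each head has its own weights, and define $\kappa(V^1,\dots,V^H)$ as before.

**Theorem 1.2.** *Fix $H\ge2$ and $\gamma>0$. Let $V,V^1,\dots,V^H$ have independent $\mathcal N(0,1/d)$ entries. With probability tending to one as $d\to\infty$,*

$$\kappa(V)\le d^{-1/2+\gamma},\qquad H-\sqrt H-\gamma\le\kappa(V^1,\dots,V^H)\le H+\sqrt H+\gamma.$$

The previous upper bounds tend to $2$ and $2H$. Thus a layer of vanishing amplitude defeats every attention pattern on one Gaussian head, whereas two heads can resist it.

## 2 A Geometric Perspective on the Feed-Forward Layer

If all tokens lie in a convex cone, then so do all the averages $y_i$. To keep them there, the layer only has to cancel the part of $Vy_i$ that leaves the cone. We will deform a half-space into a ray through cones for which this part is small. Invariant cones appear without control in the hemisphere argument of Geshkovski et al. (2025) and in Kuehn and Yoon (2026).

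A *cone* will mean a nonzero closed convex cone $K$. Let $\Pi_K$ be the nearest-point map and $\phi_K(x)=\operatorname{dist}(x,K)$. The function $\phi_K$ is convex and 1-Lipschitz. Off $K$, its gradient $\nu=\nabla\phi_K(x)$ is a continuous unit vector satisfying

$$\langle\nu,x\rangle=\phi_K(x),\qquad\langle\nu,v\rangle\le\phi_K(v)\quad\text{for all }v.$$

We give cones the metric $\sup_{\|x\|=1}|\phi_K(x)-\phi_{K'}(x)|$, and define the *leak* of $K$ by

$$\delta(K)=\sup\{\phi_K(Vy):y\in K,\ \|y\|\le1\}.$$

Fix $k>r\ge s_{d-1}(V)$, and set

$$\theta=\frac{k-r}4,\qquad\eta_0=\frac{\theta}{4\|V\|+2k}.$$

If $u=\mathsf P_xf$ and $x_i\notin K$, then

$$\frac d{dt}\phi_K(x_i)=\big\langle\nabla\phi_K(x_i)-\phi_K(x_i)x_i,\ Vy_i+f\big\rangle.\tag{2.1}$$

ReLU networks with one hidden layer are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993). For $\eta>0$, approximate $(k-\theta)(x-\Pi_Kx)/\max\{\phi_K(x),\eta\}$ on the sphere to within $\theta$. This gives a network $f_{K,\eta}$ with

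$$\|f_{K,\eta}\|\le k,\qquad\langle\nabla\phi_K,f_{K,\eta}\rangle\ge k-2\theta\quad\text{wherever }\phi_K\ge\eta.\tag{2.2}$$

**Lemma 2.1.** *Let $\delta(K)\le r$, $0<\eta\le\eta_0$ and $\Delta(t)=\max_i\phi_K(x_i(t))$. Under the layer $-\mathsf P_xf_{K,\eta}$, if $\Delta(0)\le\eta_0$ then $\Delta(t)\le\eta$ for all $t\ge\eta_0/\theta$.*

*Proof.* Suppose $\eta<\Delta\le2\eta_0$. Let $i$ attain the maximum and put $\nu=\nabla\phi_K(x_i)$. By convexity $\phi_K(y_i)\le\Delta$. Since $\|\Pi_Ky_i\|\le1$,

$$\langle\nu,Vy_i\rangle\le\phi_K(V\Pi_Ky_i)+\|V\|\Delta\le r+\|V\|\Delta.$$

At almost every such time, (2.1) and (2.2) therefore give

$$\dot\Delta\le r-k+2\theta+(2\|V\|+k)\Delta\le-\theta.\qquad\square$$

To begin, we must get the tokens into a proper cone. Choose a plane $W$ on which $\|V^\top w\|\le r\|w\|$, with orthonormal basis $e_1,e_2$. Let $N=e_2^\perp$.

**Lemma 2.2.** *There is a ReLU layer of amplitude at most $k$, acting for a fixed finite time, after which every solution with no token starting in $N$ has $\langle x_i,e_1\rangle>0$ for all $i$.*

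*Proof.* We open a slit and then widen it. For $0\le\alpha\le\pi/2$, let $S_\alpha$ be the cone of vectors whose projection to $W$ is zero or makes an angle at most $\alpha$ with $-e_1$. The gradient of $\phi_{S_\alpha}$ lies in $W$, so its inner product with $Vy_i$ is at least $-r$. By (2.1), for $\|f\|\le k$,

$$\frac d{dt}\phi_{S_\alpha}(x_i)\ge\theta\quad\text{whenever }0<\phi_{S_\alpha}(x_i)\le2\eta_0\text{ and }\langle\nabla\phi_{S_\alpha},f\rangle\ge k-2\theta.\tag{2.3}$$

Let $G:\mathbb R\to W$ be continuous and piecewise linear with finitely many pieces. Choose it with $\|G\|\le k$ and within $\theta$ of $k(\sqrt{1-s^2}\,e_1+se_2)$ for $s\in[-1,1]$. For $0<t\le2\eta_0/\theta$ use

$$f(x,t)=G\!\left(\frac{2\langle x,e_2\rangle}{\theta t}\right).$$

This is a ReLU network of fixed width.

Where $\phi_{S_0}(x)=\theta t/2$, the argument $s$ of $G$ lies in $[-1,1]$ and $\nabla\phi_{S_0}(x)=\sqrt{1-s^2}\,e_1+se_2$. Hence (2.3) applies in a neighborhood of each such $(x,t)$. A token starting outside $N\supset S_0$ therefore cannot reach a first time at which $\phi_{S_0}(x_i)=\theta t/2$. At the end of this stage, $\phi_{S_0}(x_i)\ge\eta_0$ for all $i$.

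On the sphere, $|\phi_{S_\alpha}-\phi_{S_{\alpha'}}|\le|\alpha-\alpha'|$. Increase $\alpha$ by at most $\eta_0/2$, so that all tokens are still at distance at least $\eta_0/2$ from $S_\alpha$. By (2.3), running $f_{S_\alpha,\eta_0/4}$ for time $\eta_0/\theta$ restores the distance to at least $\eta_0$. Finitely many repetitions reach $\alpha=\pi/2$. $\square$

Call $K$ *attainable* if, for every $\eta>0$, some ReLU layer of amplitude at most $k$, acting for a fixed finite time, leaves all tokens within $\eta$ of $K$. The layer must work for all $n$, all weights and all solutions with no token starting in $N$.

A cone containing an attainable cone is attainable. By Lemma 2.1, so is any cone of leak at most $r$ within distance $\eta_0/2$ of an attainable cone. This gives the following principle.

> **Continuation.** In a connected family of cones of leak at most $r$, either all are attainable or none is.

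## 3 Proof of Theorem 1.1

**Construction of a weak synchronizing layer.**

Choose $r$ strictly between the two sides of (1.2), and write $D_j=D_j(r)$. We will use cones that are exactly invariant under perturbations of $V$. The idea of exploiting connectedness of the spectrum is suggested by the description of norm limits of nilpotent operators due to Apostol et al. (1974).

Put $V$ in real Schur form. It has one diagonal block for each $\lambda_j$, of size $d_j=1$ if $\lambda_j$ is real and $d_j=2$ otherwise. For $z\in\prod_jD_j$, define $V_z$ by changing only these blocks. A block of size one becomes $z_j$. A block of size two can be written as

$$(\operatorname{Re}\lambda_j)I+\sqrt{\|S\|^2+(\operatorname{Im}\lambda_j)^2}\,J+S,$$

where $S$ is symmetric and traceless and $J$ is a quarter turn. Replace $\lambda_j$ by $z_j$ in this formula. Since $(\omega J+S)^2=(\|S\|^2-\omega^2)I$, the new eigenvalues are $z_j,\bar z_j$. The block changes by at most $|z_j-\lambda_j|$ in norm. Thus $\|V_z-V\|\le r$, and *every $V_z$-invariant cone has leak at most $r$*.

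We need a real version of a classical connectedness fact (compare Spaltenstein, 1976; Shayman, 1982). Write $\chi$ for the characteristic polynomial, in the variable $\zeta$.

**Lemma 3.1.** *Let $M$ be a real matrix with $\chi_M=\psi_1\cdots\psi_s$, where the monic irreducible real factors are listed in any order. The set of invariant chains $0=F_0\subset\dots\subset F_s$ in which $M$ has characteristic polynomial $\psi_l$ on $F_l/F_{l-1}$ is nonempty, compact and connected.*

*Proof.* The set is closed in a product of Grassmannians. The possible $F_1$ are the spaces $\operatorname{span}(v,Mv)$ with $0\ne v\in\ker\psi_1(M)$. They form a continuous image of a nonempty real projective space. By induction on the quotient by $F_1$, the chains starting with a given $F_1$ form a nonempty connected set. A compact space that maps continuously onto a connected Hausdorff space with connected fibers is connected. $\square$

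A *triple* $(z,q,\mu)$ consists of $z\in\prod_jD_j$, a monic real divisor $q$ of $\chi_{V_z}$, and a real root $\mu\ge0$ of $q$. Its *pairs* are the $V_z$-invariant subspaces $E\subset F$ on which the characteristic polynomials are $q/(\zeta-\mu)$ and $q$, respectively.

The hyperplane $E$ divides $F$ into two closed halves. Each is $V_z$-invariant because $\mu\ge0$. Call the pair *good* if one of its halves is attainable, and call the triple *good* if it has a good pair.

**Lemma 3.2.** *Let $(z,q,\mu)$ be good.*

1. *All its pairs are good. So is every triple joined to it by a continuous path of triples with $\deg q$ fixed.*
2. *If $q'$ is monic and real with $q\mid q'\mid\chi_{V_z}$, then $(z,q',\mu)$ is good.*
3. *If $\psi$ is a monic irreducible real factor of $q/(\zeta-\mu)$ whose roots have modulus at most $\mu$, then $(z,q/\psi,\mu)$ is good.*

*Proof.* Put $M=V_z$.

(1) Order the factors of $\chi_M$ with those of $q/(\zeta-\mu)$ first and $\zeta-\mu$ next. Every pair extends to a chain in this order, by Lemma 3.1 applied to $E$ and $\mathbb R^d/F$. Hence the pairs form a nonempty connected set. Nearby pairs have nearby halves, so goodness is constant on this set.

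Now take a convergent sequence of triples and one pair for each. A subsequence of these pairs converges to a pair of the limit triple. Far along the subsequence, a triple is good exactly when the limit is. Goodness of triples is therefore locally constant.

(2) Take a pair $(E',F')$ of the new triple and an invariant $F\subset F'$ with characteristic polynomial $q$. If $F\subset E'$, complete $F$ to any pair $(E,F)$ of the old triple. Otherwise take $E=F\cap E'$. In both cases each half of $F$ lies in a half of $F'$, and (1) applies.

(3) Let $K$ be an attainable half of a pair $(E,F)$. Choose an invariant $E'\subset E$ such that $M$ has characteristic polynomial $\psi$ on $E/E'$.

Suppose first that $\psi\ne\zeta-\mu$. We use the standard cones of Perron–Frobenius theory (Vandergraft, 1968). Since $M-\mu$ is invertible on $E/E'$, there is $v\in K\setminus E$ with $(M-\mu)v\in E'$. On $E/E'$, the map $M$ is a scalar or is similar to a scaled rotation. So $E$ has a seminorm $|\cdot|_*$ with kernel $E'$ and $|Me|_*\le\mu|e|_*$. The cones

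$$K_s=\{av+e:a\ge0,\ e\in E,\ |e|_*\le sa\},\qquad0\le s<\infty,$$

are $M$-invariant, vary continuously, and tend to $K$ as $s\to\infty$. By continuation, $K_0=E'+\mathbb R_+v$ is attainable. It is a half of a pair of $(z,q/\psi,\mu)$.

Suppose instead that $\psi=\zeta-\mu$. Take $v\in K\setminus E$. Choose $e\in E\setminus E'$, with the appropriate sign, so that $(M-\mu)v\in E'+\mathbb R_+e$. Set

$$K_\alpha=E'+\mathbb R_+e+\mathbb R_+(e\cos\alpha+v\sin\alpha),\qquad0\le\alpha<\pi.$$

Then $(M-\mu)K_\alpha\subset E'+\mathbb R_+e\subset K_\alpha$, so $K_\alpha$ is $M$-invariant. These cones vary continuously and tend to $K$ as $\alpha\to\pi$. Again $K_0$ is an attainable half of a pair of $(z,q/\psi,\mu)$. $\square$

We now reduce $q$ to degree one. A *state* consists of $z$, occupation numbers $m_j\in\{0,\dots,d_j\}$, and an index $o$ called the *anchor*. We require $z_j$ to be real if $m_j=1$. We also require $m_o\ge1$ and $z_o\in[0,\infty)$.

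The triple of a state has $\mu=z_o$. Block $j$ contributes the factor $1$, $\zeta-z_j$ or $(\zeta-z_j)(\zeta-\bar z_j)$ to $q$, according as $m_j=0,1,2$. By Lemma 3.2, these moves between states preserve goodness:

- **Slide.** Move $z_j$ continuously in the convex set $D_j$, respecting the requirements above.
- **Transfer.** If $z_i=z_j$, move occupation from $i$ to $j$. This does not change $q$. The anchor may also pass to any occupied block at the same point.
- **Refill.** Raise $m_j$ to $d_j$.
- **Discard.** Empty a block $j\ne o$ with $|z_j|\le z_o$, or lower $m_o$ from two to one.

A *route* is a sequence of distinct indices whose consecutive sets $D_j$ intersect.

**Lemma 3.3.** *Let $j_0,\dots,j_s$ be a route avoiding the anchor, with $D_{j_s}$ meeting the disc of radius $z_o$ about the origin. Then finitely many moves empty all blocks of the route and leave all other blocks unchanged.*

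*Proof.* We induct on $s$. First refill $j_0$, so that it can slide freely. If $s=0$, slide it into the disc and discard it.

Otherwise empty $j_1,\dots,j_s$ by induction, and slide $z_{j_0},z_{j_1}$ to a common point. If this point is not real, both blocks have size two, and we transfer both units to $j_1$. If it is real, transfer one unit. Empty $j_1,\dots,j_s$ again. If a unit remains in $j_0$, slide $z_{j_1}$ back, transfer that unit, and empty $j_1,\dots,j_s$ once more. $\square$

*A good initial state.* The unit vectors $w$ with $\|V^\top w\|\le r$ form a connected set. Indeed, the eigenspaces of $VV^\top$ with eigenvalues at most $r^2$ span a space of dimension at least two. Shrinking the complementary component of $w$ and normalizing joins $w$, within the set, to the unit sphere of this space.

The half-space $\{\langle w,\cdot\rangle\ge0\}$ has leak at most $\|V^\top w\|$. By Lemma 2.2 and continuation, it is attainable for every $w$ in the set.

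By (G1), choose $z$ with $z_o=z_{o'}=0$ for two indices $o\ne o'$, and fill every block. A unit vector $w\in\ker V_z^\top$ has $\|V^\top w\|\le r$. Hence $(w^\perp,\mathbb R^d)$ is a good pair of this state.

*Emptying the component of the origin.* Let $\mathcal C$ be the set of indices for which $D_j$ lies in the component of $U_r$ containing $0$. For each $j\in\mathcal C\setminus\{o,o'\}$, take a shortest route from $j$ to $\{o,o'\}$. It ends at one of these indices and avoids the other, which we use as the anchor. Apply Lemma 3.3, then slide the last block back to $0$ and refill it. Blocks emptied earlier end up empty again. After treating every $j$, discard at the origin until a single anchor unit is the only occupation left in $\mathcal C$.

*Emptying the other components.* The intervals $D_j\cap[0,R_r]$ with $j\in\mathcal C$ cover $[0,R_r]$. Slides and transfers therefore carry the anchor unit to $R_r$. By (G2), every index outside $\mathcal C$ begins a route outside $\mathcal C$ whose last set meets the disc of radius $R_r$. Lemma 3.3 empties all these blocks. Carry the anchor back to $0$.

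*Reaching the target.* We now have a good triple with $q=\zeta$ and $\mu=0$. Hence a ray $\mathbb R_+x$ with $\|x\|=1$ and $V_zx=0$ is attainable. In particular, $\|Vx\|\le r$.

The unit vectors satisfying this inequality form a connected set, as above, and their rays have leak at most $r$. The set contains $x_0$, so $\mathbb R_+x_0$ is attainable. Lemma 2.1 then keeps all tokens within any prescribed $\eta\le\eta_0$ of this ray forever. Such unit vectors lie in $B_{\eta^2}(x_0)$.

This proves the first assertion. Choosing $x_0$ to minimize $\|Vx_0\|$ gives the bound on $\kappa(V)$.

**Obstructions below half a spectral gap.**

We give three lower bounds. The first two use the usual first-exit argument: a region is invariant if the derivative of each defining constraint has a continuous lower bound that is positive on the corresponding boundary face. The first adapts the familiar trapping cone at a spectral gap of a projectivized linear system (see Colonius and Kliemann, 2000). Kuehn and Yoon (2026) study two-token polarization without control.

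**Proposition 3.4 (negative gaps).** *Let $V$ be symmetric and $0\le a<b$. Suppose its spectrum lies in $(-\infty,-b]\cup[-a,a]$ and meets the first interval. Let $k<(b-a)/2$. For softmax attention with $n=2$, $A=-I$ and large $\beta$, there is a nonempty open set of initial conditions from which $\|x_1-x_2\|\ge\sqrt2$ forever, under every layer of amplitude at most $k$.*

*Proof.* Put $X=(x_1,x_2)/\sqrt2$ and define the symmetric operator $\mathbf V(v,w)=(Vw,Vv)$. Since $\langle x_1,Vx_2\rangle=\langle x_2,Vx_1\rangle$,

$$\dot X=\mathsf P_X\mathbf VX+Y,\qquad\|Y\|\le k+2p_{11}\|V\|.$$

An eigenvector $v$ of $V$ with eigenvalue $\lambda$ gives eigenvectors $(v,\pm v)$ of $\mathbf V$ with eigenvalues $\pm\lambda$. Thus $X=X'+X''$, where the components correspond to eigenvalues at least $b$ and at most $a$. The first spectral subspace is nonzero and consists of vectors of the form $(v,-v)$.

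Let $\Phi=\|X'\|^2-\|X''\|^2$. If $\Phi\ge0$, then $\frac14\|x_1-x_2\|^2\ge\|X'\|^2\ge\frac12$. Hence $\langle x_1,x_2\rangle\le0$ and $p_{11}=p_{22}\le e^{-\beta}$. At $\Phi=0$,

$$\tfrac12\dot\Phi=\langle X'-X'',\mathbf VX+Y\rangle\ge\frac{b-a}2-k-2e^{-\beta}\|V\|.$$

This is positive for large $\beta$, so $\{\Phi>0\}$ is invariant. $\square$

We state the next bound for several heads, for use in Section 4.

**Proposition 3.5 (gaps in modulus).** *Let $L\ne0$ be a subspace such that $L$ and $L^\perp$ are invariant under $V^1,\dots,V^H$. Put*

$$b=\min_{\nu\in L,\ \|\nu\|=1}\sum_h\|(V^h)^\top\nu\|,\qquad a=\sum_h\|V^h|_{L^\perp}\|.$$

*Then $\kappa(V^1,\dots,V^H)\ge(b-a)/2$. If $L=\mathbb R^d$, then $\kappa(V^1,\dots,V^H)\ge b$.*

*Proof.* Take $0<\eta<c<1$ and put $s=\sqrt{1-c^2}$. Let $\nu_1,\dots,\nu_n$ be an $\eta$-net of the unit sphere of $L$ that is closed under negation. Use softmax weights with a positional term in the query:

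$$p^h_{ij}\propto\exp\big(\beta\langle\nu_i-cx_i,V^hx_j\rangle\big).$$

Let $\Omega=\{\langle x_i,\nu_i\rangle>c\text{ for all }i\}$. This set is nonempty and open, and its configurations have diameter at least $2c$. It suffices to make it invariant under all layers of amplitude at most $k$, for any $k$ below the claimed bound.

On $\overline\Omega$, every token has $L^\perp$-component of norm at most $s$. Also $\max_j\langle\xi,x_j\rangle\ge(c-\eta)\|\xi\|$ for all $\xi\in L$.

On the face $\langle x_i,\nu_i\rangle=c$, write $v=\mathsf P_{x_i}\nu_i=\nu_i-cx_i=v'+v''$ with $v'\in L$ and $v''\perp L$. Then

$$\|v\|=s,\qquad\|v'\|\ge\langle v,\nu_i\rangle=s^2,\qquad\|v''\|\le cs.$$

The softmax average of $n$ scores is at least their maximum minus $(\log n)/\beta$. Consequently,

$$\frac d{dt}\langle x_i,\nu_i\rangle\ge(c-\eta)b\|v'\|-as\|v''\|-ks-\frac{H\log n}\beta.$$

For $c=s=1/\sqrt2$, this is at least $s\big(\frac{b-a}2-k-s\eta b\big)-\frac{H\log n}\beta$. If $k<(b-a)/2$, it is positive for small $\eta$ and then large $\beta$.

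If $L=\mathbb R^d$, the bound equals $s\big((c-\eta)b-k\big)-\frac{H\log n}\beta$. For $k<b$, take $c$ close to one, $\eta$ small and $\beta$ large. $\square$

A positive gap need not be a gap in modulus, since negative eigenvalues may fill its mirror image. It still obstructs consensus.

**Proposition 3.6 (positive gaps).** *Let $V$ be symmetric with no eigenvalue in $(a,b)$, where $0\le a<b\le\lambda_{\max}$. Then $\kappa(V)\ge(b-a)/2$.*

*Proof.* Fix a layer of amplitude $k<(b-a)/2$ and a null set $N$. Let $L$ be the spectral subspace for eigenvalues at least $b$. Put $c=1/\sqrt2$, and let $C=\|V\|+k$, which bounds the speed of every token.

Call a configuration *wide* if $\max_i\langle\nu,x_i\rangle\ge c$ for every unit $\nu\in L$. Equivalently, the projection of its convex hull to $L$ contains the ball of radius $c$. A wide configuration has diameter at least $\sqrt2$. Perturbing a fine net of the unit sphere of $L$ gives a wide initial configuration outside $N$.

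We show that a solution which is wide at time $t$ yields a solution, with more tokens, which is wide at time $t+\tau$. Here $\tau>0$ depends only on $V$ and $k$, and the set of initial positions is unchanged. Iterating then rules out every consensus time $t_0$.

Replace each token $x_i$ by $n$ identical copies $x_{ij}$ on $[0,t]$. Dividing the old weights equally among the copies gives a solution of (1.1). On $[t,t+\tau]$, let $x_{ij}$ attend only to $x_{jj}$, and continue the solution by Carathéodory's existence theorem.

Fix a unit $\nu\in L$. Write $x_i=x_i(t)$ and $s_i=\langle\nu,x_i\rangle$. If some $s_i\ge c+C\tau$, the speed bound gives the required inequality for $\nu$ at time $t+\tau$. Otherwise, use wideness to choose a convex combination

$$\bar x=\sum_i\pi_ix_i=c\nu+\xi,\qquad\xi\perp L,\quad\|\xi\|^2\le\tfrac12.$$

The $s_i$ have mean $c$ and are at most $c+C\tau$, so $\sum_i\pi_i|s_i-c|\le2C\tau$. Integrating (1.1), and using $\langle\nu,u(x,t)\rangle\ge-k\|\mathsf P_x\nu\|$, gives

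$$\langle\nu,x_{ij}(t+\tau)\rangle\ge s_i+\tau\Big(\langle\nu-s_ix_i,Vx_j\rangle-k\sqrt{1-s_i^2}\Big)-O(\tau^2).$$

The implied constant depends only on $C$. Average with weights $\pi_i\pi_j$ and use concavity of $\sqrt{1-s^2}$ to obtain

$$\max_{i,j}\langle\nu,x_{ij}(t+\tau)\rangle\ge c+\tau\big(\langle\nu-c\bar x,V\bar x\rangle-kc\big)-O(\tau^2).$$

Finally,

$$\langle\nu-c\bar x,V\bar x\rangle=\frac c2\langle\nu,V\nu\rangle-c\langle\xi,V\xi\rangle\ge c\,\frac{b-a}2.$$

For small $\tau$, the maximum is therefore at least $c$, uniformly in $\nu$ and $n$. $\square$

**Matching the bounds.**

Suppose $V$ has rank at most $d-2$, and put $r=\Gamma(V)/2$. Then $s_{d-1}(V)=0$ and (G1) holds.

If $V$ is symmetric, the intervals $D_j(r)$ cover $[0,\lambda_{\max}+r]$. Each eigenvalue below $-\lambda_{\max}$ is joined by overlapping intervals to one that meets $[-\lambda_{\max}-r,0]$. Hence (G2) holds. A longest gap has the form $(-b,-a)$ with $a\ge\lambda_{\max}$, or $(a,b)$ with $a\ge0$. Proposition 3.4 or 3.6 gives $\kappa(V)\ge r$.

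If $V$ is skew-symmetric, the sets $D_j(r)$ of consecutive nonzero eigenvalues intersect, and the lowest meets the disc of radius $r\le R_r$. Again (G2) holds. Proposition 3.5, with $H=1$ and $L$ the invariant subspace above a longest gap, gives $\kappa(V)\ge r$.

In both cases $r\le\kappa(V)\le g(V)\le r$. This completes the proof of Theorem 1.1. $\square$

**Remark 3.7.** For symmetric $V$ of rank at most $d-2$ and any target $x_0\in\ker V$, the value $\Gamma(V)/2$ is also exact in the original problem of Maranzatto et al. That problem uses only plain softmax weights and asks that almost every initial condition eventually stay in $B_\epsilon(x_0)$. Proposition 3.4 handles a negative gap. For a positive gap, take $n=1$ and repeat its computation with $V$ in place of $\mathbf V$. This gives an invariant open set bounded away from $\ker V$.

**Remark 3.8.** For every orthogonal $V$, Proposition 3.5 gives $\kappa(V)=1=\|V\|$. This includes the example of Maranzatto et al., and excludes even consensus around a moving point.

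**Remark 3.9.** The network weights are piecewise constant except in the first stage of Lemma 2.2, where the input weights scale as $1/t$. Starting that stage at $t=t_1>0$ makes all weights bounded. The exceptional hyperplane then becomes a slab of half-width $\theta t_1/2$.

## 4 Gaussian Value Matrices and Multiple Heads

We now prove Theorem 1.2.

### 4.1 One Head

We may assume $\gamma<1$. Put $s=d^{-1/2+\gamma/2}$. We use two known results, each holding with probability tending to one.

- The local circular law (Tao and Vu, 2015): uniformly over $|z_0|\le1$, the disc $Q$ of radius $s$ about $z_0$ contains $\frac d\pi\operatorname{area}(Q\cap\{|z|\le1\})+O(sd^{1/2+o(1)})$ eigenvalues of $V$.
- The spectral radius bound $\rho(V)\le1+s$ (Alt et al., 2021).

The main term in the first statement has order $d^\gamma$, and the error is $O(d^{\gamma/2+o(1)})$. Thus every disc of radius $s$ centered on $[0,1]$ contains at least three eigenvalues, and hence eigenvalues from at least two Schur blocks.

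With $r=2s$, this gives (G1) and $[0,1+s]\subset U_r$. Therefore $R_r\ge\rho(V)$, so (G2) holds and $g(V)\le2s$.

The first $d-2$ rows of $V$ vanish on a plane that is independent of the last two rows. The squared Frobenius norm of $V$ on this plane has mean $4/d$. By Markov's inequality, $s_{d-1}(V)\le s$ with probability tending to one. Theorem 1.1 now gives $\kappa(V)\le2s\le d^{-1/2+\gamma}$ for large $d$.

### 4.2 Several Heads

Let $b_-$ and $b_+$ be the minimum and maximum of $\sum_h\|(V^h)^\top\nu\|$ over unit vectors $\nu$. We claim that

$$b_-\le\kappa(V^1,\dots,V^H)\le b_+.\tag{4.1}$$

The lower bound is Proposition 3.5. For the upper bound, the attention term has norm at most $b_+$, so the geodesic field of Maranzatto et al. applies. To obtain a layer in our sense, fix $k>b_+$ and $0<\eta<\min\{1,(k-b_+)/2\}$, and use

$$u(x,t)=\frac{k\,\mathsf P_xx_0}{\max\{\|\mathsf P_xx_0\|,\ \eta\min(t,1)\}}.$$

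The angle $\varphi$ between a token and $x_0$ satisfies $\dot\varphi\le b_+-k$ whenever $\sin\varphi\ge\eta\min(t,1)$. A token not starting at $-x_0$ thus has $\pi-\varphi>(k-b_+)t$, and hence $\sin\varphi>\eta t$, for as long as $\varphi\ge\pi/2$. It reaches $\{\varphi\le\arcsin\eta\}$ by time $\pi/(k-b_+)$ and stays there. This proves (4.1).

To estimate $b_\pm$ we use the inequalities of Gordon (1985). If $\mathbf G$ is a standard Gaussian matrix and $\mathcal U,\mathcal Y$ are compact sets of unit vectors, then

$$\mathbb E\min_{\nu\in\mathcal U}\max_{y\in\mathcal Y}\langle\nu,\mathbf Gy\rangle\ge w(\mathcal Y)-w(\mathcal U),\qquad\mathbb E\max_{\nu\in\mathcal U}\max_{y\in\mathcal Y}\langle\nu,\mathbf Gy\rangle\le w(\mathcal Y)+w(\mathcal U).$$

Here $w(\mathcal Y)=\mathbb E\max_{y\in\mathcal Y}\langle\xi,y\rangle$ for a standard Gaussian vector $\xi$.

Take $\mathbf G=\sqrt d\,[V^1\cdots V^H]$, $\mathcal U=\mathbb S^{d-1}$ and $\mathcal Y=H^{-1/2}(\mathbb S^{d-1})^H$. Then $w(\mathcal Y)=\sqrt H\,w(\mathcal U)$ and $w(\mathcal U)\sim\sqrt d$. The two extrema equal $\sqrt{d/H}\,b_-$ and $\sqrt{d/H}\,b_+$. Hence

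$$\mathbb Eb_-\ge H-\sqrt H-o(1),\qquad\mathbb Eb_+\le H+\sqrt H+o(1).$$

Both $b_\pm$ are $\sqrt{H/d}$-Lipschitz functions of $\mathbf G$. By the Gaussian Poincaré inequality their variances are at most $H/d$. Together with (4.1), this proves Theorem 1.2. $\square$

**Limitations of the analysis.** The constructed layers have finite width and a finite consensus time, both independent of $n$ and of the weights, but we do not estimate them. The value matrices are constant in depth. The threshold $\kappa$ is a worst case over attention patterns. Proposition 3.4 uses plain softmax attention, Proposition 3.5 adds a positional term, and Proposition 3.6 uses masks on prompts whose length grows with depth. For a particular attention rule, weaker layers may suffice.

## 5 Conclusion

The amplitude needed to force consensus against one attention head can be much smaller than the norm of its value matrix. For symmetric and skew-symmetric matrices of rank at most $d-2$ it is exactly half of a spectral gap. For Gaussian matrices it vanishes in high dimension, and a second head restores a threshold of constant order. The exact threshold for non-normal matrices remains open. It would also be interesting to know whether two Gaussian heads can resist weak layers using plain softmax weights alone.

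## References

- D. O. Adu and B. Gharesifard. Approximate controllability of continuity equation of transformers. *IEEE Control Systems Letters* 8, 2024.
- A. Agazzi, G. Bruno, E. Mosig García, S. Saviozzi and M. Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898, 2026.
- J. Alt, L. Erdős and T. Krüger. Spectral radius of random matrices with independent entries. *Probability and Mathematical Physics* 2, 2021.
- A. Álvarez-López, B. Geshkovski and D. Ruiz-Balet. Perceptrons and localization of attention's mean-field landscape. Preprint, 2026.
- C. Apostol, C. Foiaş and D. Voiculescu. On the norm-closure of nilpotents II. *Rev. Roumaine Math. Pures Appl.* 19, 1974.
- F. Colonius and W. Kliemann. *The Dynamics of Control.* Birkhäuser, 2000.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.* 62, 2025.
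- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- C. Kuehn and J. Yoon. Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085, 2026.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- T. J. Maranzatto, S. Akkoc and S. Ulukus. The role of feed-forward layers in transformer dynamics. arXiv:2609.36230, 2026.
- T. Mudarisov, M. Burtsev and R. State. Feed-forward steering in transformer residual dynamics. arXiv:2608.02071, 2026.
- M. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: transformers with doubly stochastic attention. *AISTATS*, 2022.
- M. Shayman. On the variety of invariant subspaces of a finite-dimensional linear operator. *Trans. Amer. Math. Soc.* 274, 1982.
- N. Spaltenstein. The fixed point set of a unipotent transformation on the flag manifold. *Indag. Math.* 38, 1976.
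- T. Tao and V. Vu. Random matrices: universality of local spectral statistics of non-Hermitian matrices. *Ann. Probab.* 43, 2015.
- J. Vandergraft. Spectral properties of matrices which have invariant cones. *SIAM J. Appl. Math.* 16, 1968.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
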